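\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\MM}{\mathcal M}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\vd{{\bm d}}\def\vn{{\bm n}}\def\vp{{\bm p}}\def\vq{{\bm q}}\def\vr{{\bm r}}
\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}\def\vx{{\bm x}}\def\vy{{\bm y}}
\def\vz{{\bm z}}\def\vZ{{\bm Z}}\def\vom{{\bm\omega}}\def\vxi{{\bm\xi}}
\def\vD{{\bm\Delta}}\def\mK{{\bm K}}\def\mM{{\bm M}}\def\mN{{\bm N}}
\def\mI{{\bm I}}\def\mS{{\bm\Sigma}}

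\title{Exact Last-Iterate Rates for the High-Resolution\\ Differential Equations of Saddle-Point Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chavdarova, Jordan and Zampetakis derived high-resolution differential equations (HRDEs) for several saddle-point optimizers. They proved that one of them, the HRDE of optimistic gradient descent ascent (OGDA), has last-iterate rate $O(1/\sqrt t)$ on monotone variational inequalities, and they expected that extragradient and lookahead would need equations of higher order.

We extend their theorem to a family containing all of these HRDEs. We determine exactly which members converge on all monotone $L$-Lipschitz problems, and we prove that the worst-case residual is then $\Theta(t^{-\nu})$ with $\nu=\sqrt{1-\delta^2}/(1+\sqrt{1-\delta^2})$. For step size $\gamma$, the parameter $\delta$ is $0$ for OGDA, $\gamma L$ for extragradient, and $(k-1)\gamma L/2$ for $k$-step lookahead. In particular, the HRDE of extragradient has the same step-size threshold as the algorithm, but is polynomially slower in the worst case. A bound on the second derivatives of the operator restores the exponent $1/2$. For OGDA we also improve the dependence on $L$ in the original theorem to the optimal one.
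\end{abstract}

\noindent\textbf{Keywords:} Variational inequality, last-iterate convergence, high-resolution differential equations, extragradient, lookahead, lower bounds.

\section{Introduction}

This paper concerns continuous-time models of methods for the zero-sum game
\begin{equation}\tag{ZS-G}\label{eq:game}
\min_{\vx\in\R^{d_1}}\max_{\vy\in\R^{d_2}}f(\vx,\vy)
\end{equation}
with a smooth convex-concave payoff $f$. The saddle points of $f$ are the zeros of the monotone operator $V=(\nabla_xf,-\nabla_yf)$. More generally, for a continuous monotone $V:\R^d\to\R^d$, the unconstrained \emph{monotone variational inequality} (MVI) is the problem
\begin{equation}\tag{MVI}\label{eq:mvi}
\text{find }\vz^\star\in\R^d\quad\text{with}\quad V(\vz^\star)=0 .
\end{equation}

Standard methods include gradient descent ascent (GDA), extragradient [EG, Korpelevich \cite{Kor}], optimistic gradient descent ascent [OGDA, Popov \cite{Pop}], and lookahead with $k$ inner GDA steps [LA$k$-GDA, Chavdarova et al.\ \cite{LA}]. The limit of vanishing step size $\gamma$ does not tell them apart. Chavdarova, Jordan and Zampetakis \cite{CJZ} kept the terms of order $\gamma$ and obtained a separate \emph{high-resolution differential equation} (HRDE) for each method. Their main theorem \cite[\S6.1]{CJZ} states that the HRDE of OGDA, started at rest, satisfies
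\begin{equation}\label{eq:cjz}
\norm{V(\vz(t))}\le O\Big(\sqrt{\beta+L^2/\beta}\Big)\,\frac{\norm{\vz_0-\vz^\star}}{\sqrt t},\qquad\beta=2/\gamma,
\end{equation}
whenever $V$ is monotone and $L$-Lipschitz.

The theorem covers only OGDA. The correction term in that HRDE is the time derivative of $V(\vz(t))$, which monotonicity controls directly. For EG and LA the correction is $J(\vz)V(\vz)$, where $J$ is the Jacobian of $V$, and it involves derivatives of $V$ across the trajectory. In \cite[Appendix D.5]{CJZ} a quartic game is shown to create spurious rest points for the HRDE of EG, and it is left as an open problem to find higher-order equations that describe EG and LA on general MVIs. That game is not globally Lipschitz, however, so the following questions remain.
\begin{enumerate}
\item \emph{Which HRDEs converge in the last iterate on every Lipschitz MVI?}
\item \emph{What is their exact worst-case rate, and is \eqref{eq:cjz} optimal for OGDA?}
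\end{enumerate}
We answer both. Convergence needs no higher resolution. The rate, on the other hand, has an exponent that varies continuously with the step size.

\subsection{Related work}

In discrete time, Golowich et al.\ \cite{GPDO} proved the last-iterate rate $O(1/\sqrt n)$ for EG under second-order smoothness. Gorbunov et al.\ \cite{GLG,GTG} and Cai et al.\ \cite{COZ} obtained this rate for EG and OGDA under first-order smoothness alone. The result of \cite{COZ} for EG covers all $\gamma L<1$.

HRDEs entered optimization through Shi et al.\ \cite{Shi}, and Lu \cite{Lu} constructed a different hierarchy for min-max methods. Dynamics with the correction $\frac{d}{dt}V(\vz(t))$ are well understood; see Csetnek et al.\ \cite{CMT} and Attouch et al.\ \cite{ABHN}. With time-dependent coefficients they reach the rate $o(1/t)$, as shown by Bo\c t et al.\ \cite{BCN}. Those accelerated systems model other algorithms, and none of these three works treats the term $JV$.

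For the HRDEs of \cite{CJZ} that contain $JV$, the convergence results known to us concern bilinear or quadratic games \cite{CJZ,LY,SC,SSBC}. The closest is by Sanyal and Chavdarova \cite{SC}, who derived the HRDE of LA$k$-GDA for general $k$ and found the condition $\alpha<(k-1)/k$ on its averaging weight for bilinear games.

Two ingredients of our proofs come from earlier work. Our energy $E$ is a weighted version of the function $\LL_2$ of \cite[Appendix D.1]{CJZ}, and we follow that paper in pairing it with a second, distance-like function. Our lower bound changes the derivative of a map along an orbit while keeping its values there. This idea is familiar from Franks' lemma \cite{Fr} and from Gromov's local flexibility principle, and the logarithmic cutoff that we use for it is a standard tool [see B\"ar and Hanke \cite{BH}].

\subsection{Overview of contributions}

We treat the HRDEs as members of one family, whose behavior is governed by two numbers $\sigma$ and $\delta$. Table~\ref{tab} lists their values.

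\begin{table}[ht]
\centering\small
\begin{tabular}{lcccl}
\toprule
Method & $(a,b,c)$ in \eqref{eq:hrde} & $\sigma$ & $\delta$ & Converges on all $L$-Lipschitz MVIs\\
\midrule
GDA & $(1,0,0)$ & $-1$ & $0$ & never\\[2pt]
OGDA & $(1,0,2)$ & $1$ & $0$ & always \cite{CJZ}\\[2pt]
EG & $(1,2,0)$ & $1$ & $\gamma L$ & iff $\gamma L<1$\\[2pt]
LA$k$-GDA & $(k\alpha,\,k(k-1)\alpha,\,0)$ & $\frac{k-1}{k\alpha}-1$ & $\frac{(k-1)\gamma L}{2}$ & iff $\alpha<\frac{k-1}{k}$ and $\gamma L<\frac2{k-1}$\\
\bottomrule
\end{tabular}
\caption{The HRDEs of \cite{CJZ,SC} and their exact regions of convergence.}\label{tab}
\end{table}

\begin{inftheorem}[see Proposition~\ref{prop:lin} and Theorem~\ref{thm:main}]
An HRDE converges on all $L$-Lipschitz MVIs if and only if $\sigma>0$ and $\delta<1$. Its worst-case residual is then $\Theta(t^{-\nu})$, where $\nu=\sqrt{1-\delta^2}/(1+\sqrt{1-\delta^2})$.
\end{inftheorem}

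\begin{inftheorem}[see Theorem~\ref{thm:smooth}]
In the same region, the rate is $O(1/\sqrt t)$ under second-order smoothness and geometric under strong monotonicity.
\end{inftheorem}

\begin{inftheorem}[see Theorem~\ref{thm:ogda}]
For OGDA, the factor $\sqrt{\beta+L^2/\beta}$ in \eqref{eq:cjz} can be replaced by $\sqrt{\beta+L}$, up to an exponentially decaying term. This factor is optimal.
\end{inftheorem}

\noindent\textbf{Outline.} \S\ref{sec:prelim} defines the family. \S\ref{sec:linear} uses linear games to find necessary conditions for convergence. \S\ref{sec:mvi} states the main results, which are proved in Appendices~\ref{app:upper}--\ref{app:ogda}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\norm\cdot$ for the Euclidean norm and the associated operator norm. We identify $\mathbb C$ with $\R^2$, so all inner products are real. Problem \eqref{eq:mvi} is always assumed to have a solution $\vz^\star$, and we set $R=\norm{\vz_0-\vz^\star}$ and $V_0=V(\vz_0)$.

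\begin{definition}
$V$ is \emph{$\mu$-strongly monotone} if $\ip{\vz-\vz'}{V(\vz)-V(\vz')}\ge\mu\norm{\vz-\vz'}^2$ for all $\vz,\vz'$. It is \emph{monotone} if this holds with $\mu=0$.
\end{definition}

\begin{assumption}[First-order smoothness]\label{as:1}
$V$ is continuously differentiable and $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Second-order smoothness]\label{as:2}
The Jacobian $J$ is $L_2$-Lipschitz.
\end{assumption}

\subsection{A family of high-resolution differential equations}\label{sec:family}

For $a,\beta>0$ and $b,c\ge0$, consider
\begin{equation}\tag{HRDE}\label{eq:hrde}
\dot\vz=\vom,\qquad
\dot\vom=-\beta\vom-a\beta\,V(\vz)+b\,J(\vz)V(\vz)-c\,J(\vz)\vom,
\end{equation}
with the initialization $\vz(0)=\vz_0$, $\vom(0)=0$ of \cite{CJZ}. Define
\[
\sigma=\frac b{a^2}+\frac ca-1,\qquad\delta=\frac{bL}{a\beta}.
\]
Under Assumption~\ref{as:1} the right-hand side is continuous with linear growth, so solutions exist for all $t\ge0$. They are unique when $J$ is locally Lipschitz. Our upper bounds hold for every solution.

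The \emph{worst-case residual} $\RR(t)$ is the supremum of $\norm{V(\vz(t))}/R$ over all dimensions, all monotone $V$ satisfying Assumption~\ref{as:1}, and all solutions with $R>0$.

\textbf{Normalization.} Replacing $t$ by $\beta t$ and $V$ by $aV/\beta$ turns the parameters $(\beta,a,b,c,L)$ into $(1,1,b/a^2,c/a,aL/\beta)$ and leaves $\sigma$ and $\delta$ unchanged. In all proofs, and throughout \S\ref{sec:linear}, we therefore take $a=\beta=1$ and $\vz^\star=0$. The equation then reads
\begin{equation}\label{eq:norm}
\ddot\vz+\dot\vz+V-bJV+cJ\dot\vz=0,\qquad\sigma=b+c-1,\quad\delta=bL .
\end{equation}

\section{Case study: HRDEs on linear games}\label{sec:linear}

Let $V(z)=gz$ on $\mathbb C$, where $g=g_1+ig_2$ and $g_1\ge0$. This is the operator of the game $f=\frac{g_1}2(x^2-y^2)-g_2xy$. The characteristic equation of \eqref{eq:norm} is $\lambda^2+(1+cg)\lambda+g-bg^2=0$. For small $|g|$, its roots and the solution started at rest from $1$ are
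\begin{equation}\label{eq:roots}
\lambda_+=-g+\sigma g^2+O(|g|^3),\quad\lambda_-=-1+O(|g|),\quad
y_g(t)=\frac{\lambda_+e^{\lambda_-t}-\lambda_-e^{\lambda_+t}}{\lambda_+-\lambda_-}.
\end{equation}

\begin{proposition}\label{prop:lin}
If $\sigma\le0$ or $\delta\ge1$, then on some quadratic convex-concave game with $L$-Lipschitz operator, $V(\vz(t))$ does not tend to zero. If $\sigma>0$, then $\liminf_{t\to\infty}\sqrt t\,\RR(t)\ge e^{-\sigma}$.
\end{proposition}

\begin{proof}
If $\delta\ge1$, take $g=1/b\le L$. Then every point is a rest point. For the other claims take $g=is$ with small $s>0$, so that $\operatorname{Re}\lambda_+=-\sigma s^2+O(s^3)$. This is positive if $\sigma<0$. If $\sigma=0$, then $\lambda_+=-is$ exactly. If $\sigma>0$, the choice $s=t^{-1/2}$ gives $\sqrt t\,|g\,y_g(t)|\to e^{-\sigma}$.
\end{proof}

For lookahead, $\sigma>0$ is the condition $\alpha<(k-1)/k$ of \cite{SC}. It has to be added to the bilinear convergence statements for LA2-GDA and LA3-GDA in \cite[\S5]{CJZ}.

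\section{Convergence of HRDEs for monotone variational inequalities}\label{sec:mvi}

In this section $C$ denotes a positive constant that depends only on $a,b,c$ and $\delta$.

\subsection{The exact last-iterate rate}

The necessary conditions of Proposition~\ref{prop:lin} are also sufficient. The rate $1/\sqrt t$ of its example, however, is the worst case only when $b=0$.

\begin{theorem}\label{thm:main}
Let $\sigma>0$ and $\delta<1$, and put
\[
\nu=\frac{\sqrt{1-\delta^2}}{1+\sqrt{1-\delta^2}} .
\]
\begin{enumerate}
\item[(i)] If $V$ is monotone and satisfies Assumption~\ref{as:1}, then every solution of \eqref{eq:hrde} satisfies
\[
\norm{V(\vz(t))}\le C\,\frac{\beta R+\norm{V_0}}{(1+\beta t)^{\nu}}\qquad(t\ge0).
\]
\item[(ii)] Let $\delta>0$. For every $T\ge C/\beta$ there are a $C^\infty$ convex-concave game \eqref{eq:game} with $L$-Lipschitz operator and a point $\vz_0\ne\vz^\star$ such that
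\[
\norm{V(\vz(T))}\ge\frac1C\,\frac{\beta R}{(\beta T)^{\nu}} .
\]
The game has a unique saddle point and is quadratic outside a compact set.
\end{enumerate}
Hence $\RR(t)=\Theta(t^{-\nu})$ as $t\to\infty$. For $\delta=0$ the lower bound is that of Proposition~\ref{prop:lin}.
\end{theorem}

For OGDA we have $\nu=1/2$, and (i) gives \eqref{eq:cjz} because $\norm{V_0}\le LR$. For EG and LA we have $\nu<1/2$ at every convergent step size. For example, at $\gamma L=4/5$ the HRDE of EG has exact rate $t^{-3/8}$, while EG itself has rate $n^{-1/2}$ \cite{COZ}. Part (i) is proved in Appendix~\ref{app:main} and part (ii) in Appendix~\ref{app:lower}.

\subsection{Second-order smoothness and strong monotonicity}

\begin{theorem}\label{thm:smooth}
Let $\sigma>0$ and $\delta<1$, and let $V$ be monotone and satisfy Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:2},
\[
\norm{V(\vz(t))}\le C\,\frac{\beta R+\norm{V_0}+L_2\norm{V_0}^2/\beta^2}{\sqrt{\beta t}} .
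\]
Moreover, $\norm{V(\vz(t))}=o(1/\sqrt t)$, and $\vz(t)$ converges to a solution of \eqref{eq:mvi}.
\item[(ii)] If $V$ is $\mu$-strongly monotone with $\mu>0$, then
\[
\mu\norm{\vz(t)-\vz^\star}\le\norm{V(\vz(t))}\le\sqrt{1+1/\sigma}\,\norm{V_0}\,e^{-\rho t},
\qquad\frac1\rho=\frac1{a\mu}+\frac{1+\sigma}{(1-\delta)\beta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Part (i) shows that the games of Theorem~\ref{thm:main}(ii) must depend on $T$, with $L_2R$ unbounded as $T$ grows. For OGDA, part (ii) has $1/\rho=1/\mu+2/\beta$, compared with $1/\mu+9/(2\beta)$ in \cite{CJZ}.

\subsection{Optimal dependence on the Lipschitz constant for OGDA}

The HRDE of OGDA converges for every value of $L/\beta$. When this ratio is large, \eqref{eq:cjz} overestimates the long-time residual by a factor of order $\sqrt{L/\beta}$.

\begin{theorem}\label{thm:ogda}
Let $(a,b,c)=(1,0,2)$. If $V$ is monotone and satisfies Assumption~\ref{as:1}, then
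\[
\norm{V(\vz(t))}\le4\sqrt{\frac{\beta R^2+\ip{V_0}{\vz_0-\vz^\star}}{t}}+6\norm{V_0}\,e^{-\beta t/6}.
\]
Moreover, for an absolute constant $c_0>0$ and all $\beta,L>0$,
\[
c_0\sqrt{\beta+L}\le\liminf_{t\to\infty}\sqrt t\,\RR(t)\le\limsup_{t\to\infty}\sqrt t\,\RR(t)\le4\sqrt{\beta+L}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ogda}.

\section{Discussion}

On Lipschitz problems, the question raised in \cite{CJZ} about EG and LA has a two-part answer. The first level of resolution already gives convergence on all MVIs, and it gives the rate $1/\sqrt t$ once $L_2$ is bounded. It cannot reproduce the guarantee of discrete EG that is uniform in $L_2$, and Theorem~\ref{thm:main} measures the loss exactly.

All of our results concern the differential equations; we make no new claim about the discrete methods. Our lower bound lets the dimension grow with $T$, and we do not know the exact exponent in a fixed dimension. We also do not know whether a higher-order equation for EG has the rate $1/\sqrt t$ under first-order smoothness alone.

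\appendix

\section{Upper bounds for monotone variational inequalities}\label{app:upper}

\subsection{The energy}

Assume $\sigma>0$ and $\delta<1$. Along a solution of \eqref{eq:norm}, define
\[
\vp=\dot\vz+V,\qquad\vq=\vp-bJ\vp,\qquad\vw=\vp+\sigma V,\qquad D=\ip\vp\vq .
\]
Since $\dot V=J\dot\vz$ and $V=\vp-\dot\vz$, we have $\dot\vp=-\vp+bJV+(1-c)J\dot\vz=-\vq-\sigma\dot V$. Thus
\begin{equation}\label{eq:sys}
\dot\vz=\vp-V,\qquad\dot\vw=-\vq,\qquad\norm{\vp-\vq}\le\delta\norm\vp,\qquad D\ge(1-\delta)\norm\vp^2 .
\end{equation}
The energy $E=\norm\vp^2+\sigma\norm V^2$ is nonincreasing, because
\begin{equation}\label{eq:E}
\dot E=-2D-2\sigma\ip{\vp-V}{\dot V}=-2D-2\sigma\ip{\dot\vz}{J\dot\vz}\le-2D .
\end{equation}
The initial values are $\vw(0)=(1+\sigma)V_0$ and $E(0)=(1+\sigma)\norm{V_0}^2$.

\subsection{Proof of Theorem~\ref{thm:main}(i): Last-iterate rate}\label{app:main}

Here and in Appendix~\ref{app:lower} we put
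\[
\kappa=\sqrt{1-\delta^2},\qquad m=\frac{1-\kappa}{1+\kappa}=1-2\nu .
\]
Squaring $\norm{\vp-\vq}\le\delta\norm\vp$ gives $\kappa^2\norm\vp^2+\norm\vq^2\le2D$. Therefore
\begin{equation}\label{eq:cone}
\norm{\kappa\vp-\vq}^2\le2(1-\kappa)D .
\end{equation}
Let $\vy=\kappa\vz+\vw$, so that $\dot\vy=(\kappa\vp-\vq)-\kappa V$. We have $\ip\vz V\ge0$ by monotonicity, and $\ip\vw V=E-\ip\vp{\dot\vz}$. The Cauchy--Schwarz inequality gives $\norm{\dot\vz}^2\le(1+1/\sigma)E$. Hence $|\ip\vp{\dot\vz}|\le\sqrt{NDE}$ with $N=(1+1/\sigma)/(1-\delta)$. For every $\tau>0$ we obtain
\begin{align*}
\frac d{dt}\norm\vy^2
&\le2\norm\vy\sqrt{2(1-\kappa)D}-2\kappa E+2\sqrt{NDE}\\
&\le\frac m\tau\norm\vy^2+2(1+\kappa)\tau D-2\kappa E+2\sqrt\tau\,D+\frac N{2\sqrt\tau}E .
\end{align*}
The first line uses \eqref{eq:cone}. The second uses the AM--GM inequality twice, with $m(1+\kappa)=1-\kappa$.

Take $\tau=t+\tau_0$ with $\tau_0=(N+1)^2$, and define
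\[
\LL_1=\norm\vy^2+\big((1+\kappa)\tau+\sqrt\tau\big)E .
\]
By \eqref{eq:E} the terms containing $D$ cancel, which leaves
\[
\dot\LL_1\le\frac m\tau\norm\vy^2+(1-\kappa)E+\frac{N+1}{2\sqrt\tau}E
\le\Big(\frac m\tau+\frac{N+1}{2\tau^{3/2}}\Big)\LL_1 .
\]
Integration gives $\LL_1(t)\le e\,(\tau/\tau_0)^m\LL_1(0)$. The claim follows from $\sigma\tau\norm V^2\le\LL_1$ and $\LL_1(0)\le C(R+\norm{V_0})^2$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}: Faster rates}\label{app:smooth}

\textbf{Second-order smoothness.} Let $\vu=\vz+\vw$, $\hat\vz=\vz-b\vp$ and $\hat V=V(\hat\vz)$. By \eqref{eq:sys} and Taylor's formula,
\[
\dot\vu=-V+bJ\vp=-\hat V+\vr,\qquad\norm\vr\le\tfrac12L_2b^2\norm\vp^2 .
\]
By \eqref{eq:sys} and \eqref{eq:E}, $\int_0^\infty\norm\vr\,dt\le CL_2\norm{V_0}^2$. We have $\ip{\hat\vz}{\hat V}\ge0$, $\vu-\hat\vz=\sigma V+(1+b)\vp$ and $\norm{\hat V-V}\le\delta\norm\vp$. Thus
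\[
2\ip\vu{\hat V}\ge2\sigma\norm V^2-C\norm\vp\norm V-C\norm\vp^2\ge E-2C_1D
\]
for a constant $C_1=C_1(b,c,\delta)$. The function
\[
\LL_2=\norm\vu^2+C_1E+\int_0^tE
\]
therefore satisfies $\dot\LL_2\le2\norm\vu\norm\vr\le2\sqrt{\LL_2}\,\norm\vr$. So $\sqrt{\LL_2}-\int_0^t\norm\vr$ is nonincreasing. Since $E$ is nonincreasing as well,
\[
\sigma t\norm{V(\vz(t))}^2\le\int_0^tE\le\LL_2(t)\le C\big(R+\norm{V_0}+L_2\norm{V_0}^2\big)^2 .
\]
In particular $E$ is integrable, so $tE(t)\le2\int_{t/2}^tE\to0$.

The same monotonicity shows that $\LL_2$ has a finite limit. As $\vw\to0$, the distance $\norm{\vz(t)-\vz^\star}$ converges, and this holds for every solution $\vz^\star$. The trajectory is thus bounded, and any cluster point is a solution. Taking a cluster point as $\vz^\star$ proves convergence.

\textbf{Strong monotonicity.} By \eqref{eq:E}, $\dot E\le-2S$ with $S=(1-\delta)\norm\vp^2+\sigma\mu\norm{\dot\vz}^2$. The Cauchy--Schwarz inequality gives
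\[
E=\norm\vp^2+\sigma\norm{\vp-\dot\vz}^2\le\frac S{1-\delta}+\sigma\Big(\frac1{1-\delta}+\frac1{\sigma\mu}\Big)S=\frac S\rho .
\]
Hence $\sigma\norm V^2\le E(0)e^{-2\rho t}$. Strong monotonicity also gives $\mu\norm\vz\le\norm V$. \qed

\section{Proof of Theorem~\ref{thm:main}(ii): The lower bound}\label{app:lower}

Let $\sigma>0$ and $0<\delta<1$, so that $b>0$ and $0<m<1$. We prescribe a slowly converging curve, and then build a game whose operator agrees with a linear map $\mK$ on the curve but has a different Jacobian there. Appendix~\ref{app:real} gives a criterion for this to be possible, and Appendix~\ref{app:curve} constructs the curve.

\subsection{Realizing a curve by a game}\label{app:real}

Let $\MM_n$ be the set of real $n\times n$ matrices with positive definite symmetric part and norm less than $L$. It is open and convex. For a linear map $\mK$ and a smooth curve $\vz$, put
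\[
\vp=\dot\vz+\mK\vz,\qquad\vD=\ddot\vz+(\mI+c\mK)\dot\vz+(\mK-b\mK^2)\vz .
\]
Thus $\vD$ is the amount by which $\vz$ fails to solve \eqref{eq:norm} for the operator $\mK$. If $\dot\vz$ and $\vp$ are linearly independent, let $\vp_\perp$ be the component of $\vp$ orthogonal to $\dot\vz$, and define
\[
\vn_1=\frac{\dot\vz}{\norm{\dot\vz}},\quad\vn_2=\frac{\vp_\perp}{\norm{\vp_\perp}},\quad
\vd=\frac\vD{\norm{\vp_\perp}},\quad
\vv_1=\mK\vn_1,\quad\vv_2=\mK\vn_2+\frac\vd b,\quad B_{ij}=\ip{\vn_i}{\vv_j}.
\]
We call $\vz$ \emph{admissible} at time $t$ if $\dot\vz$ and $\vp$ are independent at that time and
\begin{equation}\tag{Adm}\label{eq:adm}
B_{11}>0,\qquad4B_{11}B_{22}>(B_{12}+B_{21})^2,\qquad\norm{\vv_2}+2\norm{\vv_1}+|B_{12}|<L .
\end{equation}

\begin{lemma}\label{lem:real}
Let $\mK\in\MM_n$ and $0<t_0<T$. Let $\vz:[0,T+1]\to\R^n$ be a smooth curve with $\dot\vz(0)=0$, whose first coordinate is positive and has negative derivative for $t>0$. Suppose that $\vD=0$ on $[0,t_0]$ and that $\vz$ is admissible on $[t_0,T]$.

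Then there is a $C^\infty$ convex-concave game on $\R^n\times\R^n$, quadratic outside a compact set, whose operator $V$ is $L$-Lipschitz and vanishes only at $0$, such that $\vZ=(\vz,\vz)/\sqrt2$ solves \eqref{eq:norm} on $[0,T]$ and $\norm{V(\vZ)}=\norm{\mK\vz}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a Jacobian at each time.} Fix $t\in[t_0,T]$. Complete $\vn_1,\vn_2$ to an orthonormal basis, in which $\vv_j=(B_{1j},B_{2j},\vv_j')$. In this basis set
\[
\mM=\begin{bmatrix}B_{11}&B_{12}&-(\vv_1')^\intercal\\B_{21}&B_{22}&-(\vv_2')^\intercal\\\vv_1'&\vv_2'&B_{22}\mI\end{bmatrix}.
\]
Its symmetric part is positive definite by the first two conditions in \eqref{eq:adm}. Deleting the first row and column leaves $B_{22}\mI$ plus a skew matrix of norm $\norm{\vv_2'}$, so this block has norm $(B_{22}^2+\norm{\vv_2'}^2)^{1/2}\le\norm{\vv_2}$. The first column has norm $\norm{\vv_1}$, and the rest of the first row has norm at most $|B_{12}|+\norm{\vv_1}$. Hence $\mM\in\MM_n$. From $\mM\vn_j=\vv_j$ we get
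\begin{equation}\label{eq:M}
(\mM-\mK)\dot\vz=0,\qquad b(\mM-\mK)\vp=\vD .
\end{equation}

\textbf{Step 2: a smooth choice.} Since $\dot\vz$ and $\vp$ are independent and $\MM_n$ is open, each matrix from Step~1 extends to a smooth $\MM_n$-valued solution of \eqref{eq:M} on a small interval around $t$, with closure in $(0,T+1)$. On $[0,t_0)$ and on $(T,T+1]$ take the constant $\mK$. The equations \eqref{eq:M} are affine in $\mM$, and $\MM_n$ is convex. A finite partition of unity therefore gives a smooth $\mM:[0,T+1]\to\MM_n$ that equals $\mK$ near both endpoints, satisfies the first equation everywhere, and satisfies the second on $[0,T]$. Since $\mK\vz=\vp-\dot\vz$, on $[0,T]$ we have
\begin{equation}\label{eq:solves}
\ddot\vz+\dot\vz+\mK\vz-b\mM\mK\vz+c\mM\dot\vz=\vD-b(\mM-\mK)\vp=0 .
\end{equation}

\textbf{Step 3: saddle structure.} For a matrix $\mM$ with symmetric part $\mM_s$ and skew part $\mM_a$, let
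\[
\hat\mM=\begin{bmatrix}\mM_s&\mM_a\\\mM_a&\mM_s\end{bmatrix},\qquad\mS=\begin{bmatrix}\mI&0\\0&-\mI\end{bmatrix}.
\]
Then $\mS\hat\mM$ is symmetric. The matrix $\hat\mM$ acts as $\mM$ on vectors $(\vv,\vv)$ and as $\mM^\intercal$ on vectors $(\vv,-\vv)$. So $\mM\in\MM_n$ implies $\hat\mM\in\MM_{2n}$. The symmetric matrix $\mN(t)=\mS(\hat\mM(t)-\hat\mK)$ satisfies $\mN\dot\vZ=0$ and has compact support in $(0,T+1)$.

\textbf{Step 4: the payoff.} Consider the slab of points $\vx\in\R^{2n}$ whose first coordinate satisfies $Z_1(T+1)<x_1<Z_1(0)$. On it define the smooth functions $\vartheta(\vx)=Z_1^{-1}(x_1)$ and $\vxi(\vx)=\vx-\vZ(\vartheta(\vx))$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\eta>0$ let $\chi(r)=\chi_0(\eta\log(1/r))$. Then $\chi=1$ near $0$, $\chi(r)=0$ for $r\ge e^{-1/\eta}$, and $r|\chi'|+r^2|\chi''|=O(\eta)$. Define
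\[
F(t,\vxi)=\tfrac12\chi(\norm\vxi)\ip\vxi{\mN(t)\vxi},\qquad
f(\vx)=\tfrac12\ip\vx{\mS\hat\mK\vx}+F(\vartheta(\vx),\vxi(\vx)).
\]
The last term has compact support in the slab, and we extend it by zero. The origin lies outside the slab, so $V=\mS\nabla f$ vanishes there.

We have $\partial_\vxi^2F=\chi\mN+O(\eta)$, and all other first and second derivatives of $F$ are $O(e^{-1/\eta})$. On the support, the first two derivatives of $\vartheta$ and $\vxi$ are bounded independently of $\eta$. The Jacobian of $\vxi$ is $\vxi'=\mI-\dot\vZ\,\nabla\vartheta^\intercal$, so $(\vxi')^\intercal\mN\vxi'=\mN$. By the chain rule, the Jacobian of $V$ is
\[
J(\vx)=(1-\chi)\hat\mK+\chi\,\hat\mM(\vartheta(\vx))+O(\eta)
\]
uniformly on the support, and it is $\hat\mK$ elsewhere. The main term ranges over a compact subset of $\MM_{2n}$ that does not depend on $\eta$. For small $\eta$, the operator $V$ is therefore strongly monotone and $L$-Lipschitz, and $f$ is convex-concave. On the curve, $V(\vZ)=\hat\mK\vZ$ and $J(\vZ)=\hat\mM$ hold exactly. By \eqref{eq:solves}, $\vZ$ solves \eqref{eq:norm} on $[0,T]$.
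\end{proof}

\subsection{A slow admissible curve}\label{app:curve}

We first use a continuum of frequencies $s\in(0,s_0]$, where $s_0$ is a small constant depending on $b,c,\delta$. Consider complex functions of $s$ with the inner product $\operatorname{Re}\int_0^{s_0}u\bar v\,s^{2m-1}ds$. Let $\mK$ be multiplication by $g(s)=is+s^3$. We take $s_0$ so small that $|g|<L$ and that the roots \eqref{eq:roots} satisfy $\operatorname{Re}(\lambda_--\lambda_+)\le-\frac12$. Note that $\lambda_+=-is-\sigma s^2+O(s^3)$.

Fix a smooth nondecreasing $h_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $t_0\ge1$ and $t>0$ define
\begin{gather*}
h=h_0(t/t_0),\quad\zeta=t^{-1/3},\quad
\tau=\sigma\int_0^t\Big(1+\frac{1-\kappa}\kappa h\Big),\quad
\varepsilon=\sqrt{\frac\sigma{2\tau}},\quad X=2\tau s^2=\frac{\sigma s^2}{\varepsilon^2},\\
Q=\frac{2m(1-\zeta)-(1-\kappa)X}\kappa,\qquad
\theta=\frac{\sigma(m+1)\delta^2}{\kappa^2},\qquad r=\varepsilon^2(Q+i\theta hs).
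\end{gather*}
The curve is
\begin{equation}\label{eq:curve}
\vz(t)(s)=y_{g(s)}(t)\,\exp\int_0^thr .
\end{equation}
It satisfies $\vz(0)\equiv1$ and $\dot\vz(0)=0$, and $\vD=0$ on $[0,t_0]$. For large $t$ its modulus is roughly proportional to $t^me^{-\sigma s^2t/\kappa}$, so it moves away from the solution at the speed allowed by Appendix~\ref{app:main}. The term $\zeta$ creates slack in \eqref{eq:adm}, and $\theta$ cancels the leading part of $B_{12}+B_{21}$.

\begin{lemma}\label{lem:curve}
For a sufficiently large $t_0=t_0(b,c,\delta)$, the curve \eqref{eq:curve} is admissible at every $t\ge t_0$. Moreover, $\norm{\mK\vz(t)}\ge t^{-\nu}/C$ for all $t\ge2t_0$.
\end{lemma}

\begin{proof}
In Steps 1--4 we take $t\ge t_0$ with $t_0$ large, and implied constants do not depend on $t$, $t_0$ or $s$. We write $O_*(\eta)$ for a function of $s$ bounded by $C\eta(1+X)^C$; for example, $s=O_*(\varepsilon)$. Put $H=h+\dot h$ and $P=hQ-X$. Since $\sigma t\le\tau\le\sigma t/\kappa$ and $0\le\dot h=O(1/t)$,
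\[
\frac\kappa{2t}\le\varepsilon^2\le\frac1{2t},\qquad\zeta\asymp\varepsilon^{2/3},\qquad h\le H=h+O(\varepsilon^2)\le h+\zeta .
\]

\textbf{Step 1: the distribution of frequencies.} The slow part of \eqref{eq:curve} is
\[
\phi=\frac{-\lambda_-}{\lambda_+-\lambda_-}\exp\Big(\lambda_+t+\int_0^thr\Big).
\]
By the definition of $\tau$,
\begin{equation}\label{eq:phi}
|\phi|^2=A^2e^{-X+O(s+ts^3)},\qquad\log A=\frac{2m}\kappa\int_0^th(1-\zeta)\varepsilon^2 .
\end{equation}
The error in the exponent is $O_*(\varepsilon)$. Since $ts^3\le sX/(2\sigma)$, it is also at most $1+X/2$ in absolute value when $s_0$ is small. So $|\phi|^2/A^2=e^{-X}+O_*(\varepsilon)e^{-X/2}$. Changing variables from $s$ to $X$ gives, for each fixed real $j\ge0$,
\begin{equation}\label{eq:gamma}
\int_0^{s_0}X^j|\phi|^2s^{2m-1}ds=\frac{A^2}{2(2\tau)^m}\big(\Gamma(m+j)+O(\varepsilon)\big).
\end{equation}
Admissibility at time $t$ is unchanged when $\dot\vz,\vp,\vD$ are divided by a common positive number. In Steps 2--4 we divide them, and $\phi$, by $\norm\phi$. By \eqref{eq:gamma}, the moments of $X$ under $|\phi|^2s^{2m-1}ds$ then agree up to $O(\varepsilon)$ with those of the Gamma distribution of shape $m$ and scale $1$. We denote expectation under the latter by $\E$.

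\textbf{Step 2: moments.} From $\E X=m$, $\E X^2=m(m+1)$ and $(1-\kappa)(m+1)=2m$ we find
\[
\E[XQ]=-\frac{2m^2\zeta}\kappa,\qquad
\kappa^2\,\E Q^2=\delta^2m(m+1)-4m^2\zeta(1+\kappa-\zeta).
\]
In particular $\E P^2\ge m(m+1)+h^2\E Q^2$, and $\E P^2\asymp1$. Also $\E Q^2\ge\operatorname{Var}Q=m(1-\kappa)^2/\kappa^2$. It follows that
\begin{gather}
\delta^2\E P^2-h^2\E Q^2\ge\delta^2m(m+1)-\kappa^2\E Q^2\ge4m^2\kappa\zeta,\label{eq:m1}\\
\E[PQ]=h\,\E Q^2+\frac{2m^2\zeta}\kappa\gtrsim h+\zeta,\qquad
\E[PQ]=\frac{h\theta m}\sigma+O(\zeta).\label{eq:m2}
\end{gather}

\textbf{Step 3: expansions.} The slow part contributes $\lambda_++hr$ to $\dot\vz/\phi$. By the characteristic equation, its contribution to $\vD/\phi$ is
\[
Hr+h\big(\partial_tr+hr^2+(cg+2\lambda_+)r\big).
\]
Here $r=O_*(\varepsilon^2)$, $\partial_tr=O_*(\varepsilon^4)$ and $cg+2\lambda_+=i(c-2)s+O(s^2)$. The part of \eqref{eq:curve} belonging to $\lambda_-$ contributes $O_*(e^{-t/2})=O_*(\varepsilon^6)$ to each of $\vz/\phi$, $\dot\vz/\phi$ and $\vD/\phi$. Therefore
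\begin{align*}
\dot\vz/\phi&=-is+\varepsilon^2P+O_*(\varepsilon^3),\qquad\vp/\phi=\varepsilon^2P+O_*(\varepsilon^3),\\
\vD/\phi&=\varepsilon^2HQ+i\varepsilon^2sh\big(H\theta+(c-2)Q\big)+O_*(H\varepsilon^4+\varepsilon^6).
\end{align*}
Thus $\norm{\dot\vz}^2=\varepsilon^2(m/\sigma+O(\varepsilon))$. As $P$ is real, $\ip\vp{\dot\vz}=O(\varepsilon^4)$, so $\vp_\perp/\phi=\varepsilon^2P+O_*(\varepsilon^3)$ and $\norm{\vp_\perp}\asymp\varepsilon^2$. Hence $\dot\vz$ and $\vp$ are independent, and
\begin{equation}\label{eq:frame}
\frac{\vn_1}\phi=-i\sqrt{\frac Xm}+O_*(\varepsilon),\qquad
\frac{\vn_2}\phi=\frac P{\sqrt{\E P^2}}+O_*(\varepsilon),\qquad
\frac\vd\phi=\frac{HQ}{\sqrt{\E P^2}}+O_*(H\varepsilon+\varepsilon^4).
\end{equation}
One inner product is needed to the next order. The expansions, \eqref{eq:m2} and $\E[XQ]=O(\zeta)$ give
\[
\ip{\dot\vz}\vD=\varepsilon^4\,\E\Big[HPQ-\frac{hX}\sigma\big(H\theta+(c-2)Q\big)\Big]+O(H\varepsilon^5+\varepsilon^7)=O(H\varepsilon^4\zeta+\varepsilon^7).
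\]
Dividing by $\norm{\dot\vz}\norm{\vp_\perp}\asymp\varepsilon^3$, we obtain
\begin{equation}\label{eq:cross}
\ip{\vn_1}\vd=O(H\varepsilon^{5/3}+\varepsilon^4).
\end{equation}

\textbf{Step 4: admissibility.} The symmetric part of $\mK$ is multiplication by $s^3=\varepsilon^3(X/\sigma)^{3/2}$. By \eqref{eq:frame},
\[
\ip{\vn_1}{s^3\vn_1}\gtrsim\varepsilon^3,\qquad\ip{\vn_2}{s^3\vn_2}\gtrsim\varepsilon^3,\qquad\ip{\vn_1}{s^3\vn_2}=O(\varepsilon^4).
\]
The second estimate uses $\E[X^{3/2}P^2]\gtrsim\E P^2$, which holds because all norms on affine functions of $X$ are equivalent. The third holds because the leading term of $\vn_1/\phi$ is imaginary and that of $\vn_2/\phi$ is real. Next,
\[
\ip{\vn_2}\vd=H\,\frac{\E[PQ]}{\E P^2}+O(H\varepsilon+\varepsilon^4).
\]
Using \eqref{eq:m2}, \eqref{eq:cross}, $\varepsilon=o(\zeta)$ and $H\le h+\zeta$, we conclude that
\[
B_{11}\gtrsim\varepsilon^3,\qquad B_{22}\gtrsim\varepsilon^3+H^2,\qquad(B_{12}+B_{21})^2=O(H^2\varepsilon^{10/3}+\varepsilon^8).
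\]
This gives the first two conditions of \eqref{eq:adm} when $t_0$ is large.

For the third, \eqref{eq:frame} gives $\norm\vd^2=h^2\E Q^2/\E P^2+O(\varepsilon)$, so $\delta-\norm\vd\gtrsim\zeta$ by \eqref{eq:m1}. The quantities $\norm{\mK\vn_1}$, $\norm{\mK\vn_2}$ and $|B_{12}|$ are $O(\varepsilon)$. For large $t_0$, therefore,
\[
\norm{\vv_2}+2\norm{\vv_1}+|B_{12}|\le\norm\vd/b+O(\varepsilon)<\delta/b=L .
\]

\textbf{Step 5: the residual.} Fix such a $t_0$ and undo the division by $\norm\phi$. For $t\ge2t_0$, \eqref{eq:phi} gives $\frac d{dt}\log A\ge m(1-t^{-1/3})/t$, so $A\gtrsim t^m$. By \eqref{eq:gamma} with $j=1$,
\[
\norm{\mK\vz}^2\gtrsim\varepsilon^2A^2\tau^{-m}\gtrsim t^{m-1}=t^{-2\nu}.\qedhere
\]
\end{proof}

\subsection{Passing to finite dimension}

Let $T\ge2t_0$. Divide $(0,s_0]$ into finitely many short intervals, and move the $s^{2m-1}ds$-mass of each to its right endpoint. The function space becomes a finite-dimensional Euclidean space. On it $\mK$ has norm less than $L$ and positive definite symmetric part.

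The function \eqref{eq:curve} and its time derivatives are continuous on $[0,T+1]\times[0,s_0]$. As the mesh tends to zero, all inner products among $\vz,\dot\vz,\vp,\vD$ and their images under $\mK$ thus converge uniformly in $t$. Admissibility consists of finitely many strict inequalities between continuous functions of these inner products. For a fine enough mesh it therefore persists on the compact interval $[t_0,T]$.

Finally, add a first coordinate $\eta_0\,y_{g_0}(t)$, on which $\mK$ acts by a small real $g_0\in(0,L)$. Both roots in \eqref{eq:roots} are then negative, so $y_{g_0}>0$ and $\dot y_{g_0}<0$ for $t>0$. This coordinate starts at rest and contributes nothing to $\vD$. For small $\eta_0>0$ the curve remains admissible on $[t_0,T]$.

Both modifications can be made so small that $\norm{\mK\vz(T)}/\norm{\vz(0)}$ changes by a factor of at most $2$. Before them, $\norm{\vz(0)}^2=s_0^{2m}/(2m)$, which does not depend on $T$. Lemmas~\ref{lem:real} and~\ref{lem:curve} now give a game with $\norm{V(\vZ(T))}\ge T^{-\nu}\norm{\vZ(0)}/C$. \qed

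\section{Proof of Theorem~\ref{thm:ogda}: The HRDE of OGDA}\label{app:ogda}

Here $b=0$ and $\sigma=1$. With $\vu=\vz+\vw$, the system \eqref{eq:sys} becomes
\begin{equation}\label{eq:ogda}
\vz=\vu-\vw,\qquad\dot\vu=-V,\qquad\dot\vw=V-\vw,\qquad\vw(0)=2V_0 .
\end{equation}
Up to a linear change of variables, this is the Jacobian-free form of \cite[\S4.2]{CJZ}.

\subsection{Upper bound}

We subtract the transient caused by $V_0$. Let $\theta=e^{-t/2}$, $\tilde\vu=\vu-\theta\vu(0)$, $\tilde\vw=\vw-\theta\vw(0)$ and $\tilde V=V-\theta V_0$. Then
\[
\dot{\tilde\vu}=-\tilde V+\tfrac\theta2\vz_0,\qquad\dot{\tilde\vw}=\tilde V-\tilde\vw,\qquad\tilde\vu-\tilde\vw=\vz-\theta\vz_0 .
\]
Put $G=\ip{V_0}{\vz_0}\in[0,LR^2]$. By monotonicity,
\[
\ip{\vz-\theta\vz_0}{\tilde V}=\theta\ip{\vz-\vz_0}{V-V_0}+(1-\theta)\ip\vz V-\theta(1-\theta)G\ge-\theta(1-\theta)G .
\]
The function $\LL_3=\norm{\tilde\vu}^2+\norm{\tilde\vw}^2+2\int_0^t\norm{\tilde\vw}^2$ thus starts at zero and satisfies
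\[
\dot\LL_3\le2\theta(1-\theta)G+\theta R\sqrt{\LL_3}.
\]
We have $\int_0^\infty\theta(1-\theta)=1$ and $\int_0^\infty\theta=2$. So the maximum $M$ of $\LL_3$ on $[0,t]$ obeys $M\le2G+2R\sqrt M$, whence $M\le4(R^2+G)$. In particular $\int_0^\infty\norm{\tilde\vw}^2\le2(R^2+G)$.

Next, $E=\norm\vp^2+\norm{\vw-\vp}^2\le3\norm\vp^2+2\norm\vw^2$ and $\norm\vw^2\le2\norm{\tilde\vw}^2+8e^{-t}\norm{V_0}^2$. By \eqref{eq:E},
\[
\dot E\le-2\norm\vp^2\le-\tfrac23E+\tfrac83\norm{\tilde\vw}^2+\tfrac{32}3e^{-t}\norm{V_0}^2 .
\]
Since $E(0)=2\norm{V_0}^2$, integration gives
\[
E(t)\le34e^{-2t/3}\norm{V_0}^2+\frac83\int_0^te^{-2(t-t')/3}\norm{\tilde\vw(t')}^2dt' .
\]
The last term has integral at most $8(R^2+G)$ over $t\ge0$. We average over $[t/2,t]$ and use that $E$ is nonincreasing:
\[
\norm{V(\vz(t))}^2\le E(t)\le34e^{-t/3}\norm{V_0}^2+\frac{16(R^2+G)}t .
\]
This proves both upper bounds of the theorem.

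\subsection{Lower bound}

For $L\le4$ the claim follows from Proposition~\ref{prop:lin}. Otherwise let $\Lambda=L/4>1$. We construct a game in which the initial transient pushes the trajectory to a distance of order $\sqrt\Lambda$ in a slowly rotating plane. Fix smooth functions on $\R$ as follows:
\begin{itemize}
\item $\psi$ has values in $[0,1]$, equals $1$ on $[\frac1{200},\frac12]$, and vanishes outside $[\frac1{400},\frac34]$;
\item $\varphi$ has compact support, and $\varphi(r)=r$ on $[-2,2]$;
\item $\Pi$ vanishes on $[-1,1]$, $0\le\Pi''\le1$, and $\Pi''=1$ outside $[-2,2]$.
\end{itemize}
Choose an absolute constant $\eta\in(0,\frac1{100}]$ such that $\eta|\psi''(x)\varphi(r)|\le\frac12$, $\eta|\psi'(x)\varphi'(r)|\le1$ and $\eta|\varphi''(r)|\le1$ for all $x,r$. For $s\in(0,1]$ let
\[
f=\frac\Lambda2x^2+\Lambda\Big[\eta\,\psi(x)\,\varphi\big(y_1/\sqrt\Lambda\big)-\Pi\big(y_1/\sqrt\Lambda\big)\Big]+s\,y_1y_2 ,
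\]
where $(x,y_2)$ is minimized and $y_1$ is maximized. The nonzero second derivatives satisfy
\[
f_{xx}\in[\Lambda/2,3\Lambda/2],\qquad f_{y_1y_1}\in[-2,0],\qquad|f_{xy_1}|\le\sqrt\Lambda,\qquad f_{y_1y_2}=s .
\]
So the game is convex-concave, and its operator is $4\Lambda$-Lipschitz and vanishes at the origin. Write $y=y_1+iy_2$ and start from $(x,y)=(1,0)$. Then $R=1$ and $V_0=(\Lambda,0)$.

\textbf{The $x$-component.} We have $V_x=l(t)x$ with a continuous $l(t)\in[\Lambda/2,3\Lambda/2]$. Put $\bar x=x+2w_x$. By \eqref{eq:ogda},
\[
\dot x=-2lx+\tfrac12(\bar x-x),\qquad\dot{\bar x}=\tfrac12(x-\bar x),\qquad(x,\bar x)(0)=(1,1+4\Lambda).
\]
The off-diagonal coefficients are positive, so the comparison principle applies. Substitution shows that $(\frac23,4\Lambda)e^{-t/2}$ is a subsolution and $(3,6\Lambda)e^{-t/4}$ is a supersolution. Hence $\frac23e^{-t/2}\le x\le3e^{-t/4}$. It follows that $\psi(x)=1$ on $[8,9]$ and $\psi(x)=0$ for $t\ge30$. The function $F=\eta\sqrt\Lambda\,\psi(x)$ therefore satisfies
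\[
\eta\sqrt\Lambda\le\int_0^\infty F\le30\,\eta\sqrt\Lambda .
\]

\textbf{The $y$-component.} While $|y|\le\sqrt\Lambda$ we have $V_y=isy-F$, and \eqref{eq:ogda} gives
\[
\tfrac12\tfrac d{dt}\big(|u_y|^2+|w_y|^2\big)\le|y|F,\qquad|y|^2\le2\big(|u_y|^2+|w_y|^2\big).
\]
Since $u_y(0)=w_y(0)=0$, we get $|y|\le2\int_0^\infty F<\sqrt\Lambda$. So the formula for $V_y$ holds at all times.

Now take $s=T^{-1/2}$ and let $T\to\infty$ with $\Lambda$ fixed. At time $30$,
\[
y+\dot y=u_y-2isy=\int_0^\infty F+O(s).
\]
From then on, $y$ solves the linear equation of \S\ref{sec:linear} with $g=is$. The coefficient of $e^{\lambda_+(t-30)}$ in $y$ is the value at time $30$ of $(\dot y-\lambda_-y)/(\lambda_+-\lambda_-)$, which is $\int_0^\infty F+O(s)$. The other mode decays exponentially. Since $T\operatorname{Re}\lambda_+\to-1$,
\[
\sqrt T\,\norm{V(\vz(T))}\ge|y(T)|\ge\frac{\eta\sqrt\Lambda}e-o(1).
\]
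As $\Lambda\ge(1+L)/5$, the lower bound follows. \qed

\begin{thebibliography}{99}\small
\bibitem{ABHN} H. Attouch, R. I. Bo\c t, D. A. Hulett, D.-K. Nguyen: \emph{Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling}, arXiv:2504.15852 (2025).
\bibitem{BH} C. B\"ar, B. Hanke: \emph{Local flexibility for open partial differential relations}, Comm. Pure Appl. Math. 75 (2022).
\bibitem{BCN} R. I. Bo\c t, E. R. Csetnek, D.-K. Nguyen: \emph{Fast Optimistic Gradient Descent Ascent (OGDA) method in continuous and discrete time}, arXiv:2203.10947 (2022).
\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng: \emph{Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities}, arXiv:2204.09228 (2022).
\bibitem{CJZ} T. Chavdarova, M. I. Jordan, M. Zampetakis: \emph{Last-iterate convergence of saddle-point optimizers via high-resolution differential equations}, Minimax Theory Appl. 8 (2023) 333--380; arXiv:2112.13826.
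\bibitem{LA} T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, M. Jaggi: \emph{Taming GANs with Lookahead-Minmax}, ICLR (2021).
\bibitem{CMT} E. R. Csetnek, Y. Malitsky, M. K. Tam: \emph{Shadow Douglas--Rachford splitting for monotone inclusions}, Appl. Math. Optim. 80 (2019).
\bibitem{Fr} J. Franks: \emph{Necessary conditions for stability of diffeomorphisms}, Trans. Amer. Math. Soc. 158 (1971).
\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar: \emph{Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems}, COLT (2020).
\bibitem{GLG} E. Gorbunov, N. Loizou, G. Gidel: \emph{Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity}, AISTATS (2022).
\bibitem{GTG} E. Gorbunov, A. Taylor, G. Gidel: \emph{Last-iterate convergence of optimistic gradient method for monotone variational inequalities}, NeurIPS (2022).
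\bibitem{Kor} G. M. Korpelevich: \emph{The extragradient method for finding saddle points and other problems}, Matecon 12 (1976) 747--756.
\bibitem{LY} K. Li, X. Yang: \emph{Last-iterate convergence of modified predictive method via high-resolution differential equation on bilinear game}, arXiv:2405.14613 (2024).
\bibitem{Lu} H. Lu: \emph{An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems}, Math. Program. 194 (2022).
\bibitem{Pop} L. D. Popov: \emph{A modification of the Arrow--Hurwicz method for search of saddle points}, Math. Notes 28 (1980) 845--848.
\bibitem{SC} A. Sanyal, T. Chavdarova: \emph{Understanding Lookahead dynamics through Laplace transform}, arXiv:2506.13712 (2025).
\bibitem{SSBC} A. Sanyal, B. A. M. Sidahmed, R. Burkholz, T. Chavdarova: \emph{Frequency-based hyperparameter selection in games}, arXiv:2601.18409 (2026).
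\bibitem{Shi} B. Shi, S. S. Du, M. I. Jordan, W. J. Su: \emph{Understanding the acceleration phenomenon via high-resolution differential equations}, Math. Program. 195 (2022).
\end{thebibliography}

\end{document}
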